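\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\S{\mathcal S}
\def\P{\mathcal P}
\def\bfn{{\bf n}}
\def\bfe{{\bf e}}
\def\bfu{{\bf u}}
\def\ve{\varepsilon}
\def\vp{\varphi}
\def\qed{\hfill$\square$\medskip}

\begin{document}
\title{\bf Phototropism from Competition among Plant Stems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that competition for sunlight is enough to make plant stems lean toward the sun. Each stem has a given length, and chooses its shape to collect as much light as possible in the shade of the others. An isolated stem stands perpendicular to the rays. When $N$ stems grow from the same spot, we prove that at equilibrium they become straight as $N\to\infty$, and that their directions follow a cosine law whose maximum is the direction of the sun. A similar law holds in three dimensions, for any distribution of light over the sky. For general distributions of roots in the planar model, we prove existence of a mixed equilibrium and uniqueness of its light field, with no smallness assumption. Weighted by the light they collect, the stems of every bounded stand tilt on average toward the sun at high density. In a uniform stand, no stem does.
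\end{abstract}

\section{Introduction}

Variational models for the shape of plants were introduced in \cite{BS} and developed in \cite{BG,BPS}. They rest on a functional which measures the sunlight absorbed by a distribution of leaves. These models have a puzzling feature. Real stems often lean toward the sun, a trait known as phototropism. But a stem pointing at the sun shades its own leaves, and collects the least possible light.

Bressan, Galtung, Reigstad, and Ridder \cite{BGRR} asked whether competition could account for this trait. For stems spread uniformly on the ground, with small density, they constructed a unique equilibrium and found that the stems still bend away from the sun. They left two problems open. The first is to find a model in which phototropism is advantageous; they suggested that growth in time might be needed. The second is the existence and uniqueness of equilibria when the roots are not uniformly distributed. For roots on a half line facing the sun, they conjectured that stems near the edge receive almost full light and are almost perpendicular to the rays.

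In the present paper we answer both questions, for stems of fixed length and thickness. The model is static, and the only payoff is the collected sunlight. We depart from \cite{BGRR} in two ways: stems with the same root may take different shapes, and each stem removes from a ray exactly the light that it absorbs.

Our main result concerns a clump of $N$ stems with a common root. Let $\theta_0$ be the angle between the sun and the vertical, and let $\beta$ be the angle from the sun to a stem. As $N\to\infty$, the equilibrium stems become straight and the distribution of $\beta$ converges to
\begin{equation}\label{cos}
\frac{\cos\beta}{1+\cos\theta_0}\,d\beta,\qquad\qquad \theta_0-\frac\pi2\le\beta\le\frac\pi2\,.
\end{equation}
The most frequent direction is thus the one that is worst for an isolated stem, and the density vanishes at the one that is best. The reason is that a crowded clump is dark inside. Light is available only in a thin outer layer, which a stem can reach only by being nearly straight. Since all stems must receive the same payoff, their tips spread over this layer in proportion to the incoming flux.

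Games for light have a long history in ecology; see the review \cite{A}. Iwasa, Cohen, and Le\'on \cite{ICL} studied tree height and the vertical distribution of foliage, and found equilibria where several heights coexist. Growth models such as \cite{DEBM} take phototropism as an assumption. The equal payoff principle used above is the ideal free distribution of \cite{FL}. Our uniqueness proof follows the monotonicity method of Lasry and Lions \cite{LL}. Along one ray, light is a reward that depends on rank, and Bayraktar and Zhang \cite[Remark 3.4]{BZ} observed that convex rewards of this kind are monotone. For existence we use Minty's device \cite{Mi}, recently applied to a one-dimensional ranking problem in \cite{ABGU}. Here each player takes part in a continuum of such contests, the payoff is discontinuous, and the population can be infinite.

Section~2 describes the model. In Section~3 we prove that equilibria exist for bounded stands. Section~4 gives uniqueness of the light field, and extends existence to unbounded stands. The law \eqref{cos} is proved in Section~5, with explicit error bounds. In Section~6 we show that a uniform stand is never phototropic, and determine the high density limit of a general stand. It follows that the conjecture for the half line is correct at low density and fails at high density. Section~7 treats three-dimensional clumps, lit from many directions. Some remarks and open problems are collected in the last section.

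\section{A competition model}

We work in the $x$-$y$ plane, where $y=0$ is the ground. Fix $\theta_0\in\,]0,\pi/2[$ and set
\begin{equation}
\bfn\doteq(-\sin\theta_0,\cos\theta_0),\qquad\qquad \bfe\doteq(\cos\theta_0,\sin\theta_0).
\end{equation}
The vector $\bfn$ points at the sun. A stem therefore leans toward the sun when $x$ decreases along it. Points will also be written as $P=z\bfe+w\bfn$. A {\bf ray} is a line where $z$ is constant.

The length of the stems is normalized to $1$. A {\bf stem} is a 1-Lipschitz curve $\gamma:[0,1]\to\R^2$ which starts at a point $(\xi(\gamma),0)$ and has non-decreasing height. Its coordinates are $x(s),y(s)$, or $z(s),w(s)$. We call $\Gamma$ the space of stems, with the uniform topology. Stems whose root $\xi(\gamma)$ lies in a compact set form a compact subset. Speeds less than $1$ are allowed only for this reason; they do not occur at equilibrium (Lemma~\ref{l:speed}).

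\subsection{The sunlight collected by one stem}

Leaves are distributed along the stem with constant density $\kappa>0$. For a.e.~$z$ the equation $z(s)=z$ has finitely many solutions, and at each of them $\dot z(s)$ exists and is not zero. For $w\in[-\infty,+\infty[$ define
\begin{equation}
\Phi_\gamma(z,w)\doteq\sum_{z(s)=z,\ w(s)\ge w}\frac{\kappa}{|\dot z(s)|}\,,\qquad\qquad A_\gamma\doteq1-e^{-\Phi_\gamma}.
\end{equation}
Project the leaves with $w(s)\ge w$ on the $z$-axis. By the area formula, $\Phi_\gamma(\cdot,w)$ is the density of the absolutely continuous part of this projection. Computing it by difference quotients, for rational $w$, one obtains a version which is Borel in $(\gamma,z,w)$.

Following \cite{BS}, $A_\gamma(z,w)$ is the fraction of the light on the ray $z$ that the stem stops at levels $\ge w$. We call $\nu_{\gamma,z}$ the measure such that $\nu_{\gamma,z}([w,+\infty[)=A_\gamma(z,w)$.

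A {\bf light field} is a Borel function $I(z,w)\in[0,1]$ which, for a.e.~$z$, is continuous and non-decreasing in $w\in[-\infty,+\infty]$, with $I(z,+\infty)=1$. Fields that agree on a.e.~ray are identified. Let $\lambda_z$ be the probability measure with $\lambda_z([-\infty,w])=I(z,w)$, and set $d\lambda=d\lambda_z\,dz$. The sunlight collected by $\gamma$ is
\begin{equation}\label{J}
J(\gamma,I)\doteq\iint I(z,w)\,d\nu_{\gamma,z}(w)\,dz=\int A_\gamma\,d\lambda .
\end{equation}
Each stem faces the following problem.
\begin{itemize}
\item[{\bf (OP)}] {\it Given a light field $I$ and a root $\xi$, maximize $J(\gamma,I)$ among all stems with $\xi(\gamma)=\xi$.}
\end{itemize}
We write $V(\xi)$ for the supremum. Three elementary estimates will be used.

First, each crossing of a ray stops at most a fraction $1-e^{-\kappa/|\dot z|}$ of the light. Hence
\begin{equation}\label{JG}
J(\gamma,I)\le\int_0^1I(\gamma(s))\,G(|\dot z(s)|)\,ds,\qquad\qquad G(v)\doteq v\,(1-e^{-\kappa/v}),
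\end{equation}
with equality if $z(\cdot)$ is monotone. The right hand side is the payoff in \cite[Section~2]{BGRR}. The function $G$ is strictly increasing, with $G(0)=0$.

Second, set $a\doteq1-e^{-\kappa}$. At and below any crossing one has $A_\gamma\ge a$. If $\gamma$ passes through the point $(z,\omega(z))$ for every $z$ in an interval $Y$, it follows that
\begin{equation}\label{test}
J(\gamma,I)\ge a\int_Y I(z,\omega(z))\,dz .
\end{equation}

Third, let $T_t\gamma$ be the stem which grows for a length $t$ in the direction $\bfn$, and then follows $\gamma+t\bfn$. Let $C_\xi\gamma$ be the stem which runs along the ground from $\xi$ to $\xi(\gamma)$, and then follows $\gamma$. Both are cut at $s=1$. On a.e.~ray that misses the discarded arc, neither operation decreases $A_\gamma$. Therefore
\begin{equation}\label{TC}
J(T_t\gamma,I)\ge J(\gamma,I)-t,\qquad\quad J(C_\xi\gamma,I)\ge J(\gamma,I)-|\xi-\xi(\gamma)|.
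\end{equation}
In particular, $V$ is 1-Lipschitz.

\subsection{The shade of a population}

Let a Radon measure $\rho$ on $\R$ describe the distribution of roots. A {\bf population} with roots $\rho$ is a measure $\sigma$ on $\Gamma$ whose image under $\gamma\mapsto\xi(\gamma)$ is $\rho$. Define
\begin{equation}
m_z^\sigma\doteq\int\nu_{\gamma,z}\,d\sigma(\gamma),\qquad\quad M^\sigma(z,w)\doteq m_z^\sigma([w,+\infty[)=\int A_\gamma(z,w)\,d\sigma(\gamma).
\end{equation}
Counting the stems that can reach a given ray, one finds
\begin{equation}\label{Mb}
M^\sigma(z,w)\le\rho\bigl(\{\xi\,;\ |\xi\cos\theta_0-z|\le1\}\bigr).
\end{equation}
If a stem has competitors $\gamma_1,\gamma_2,\ldots$, the light they let through is $\prod_j(1-A_{\gamma_j})$. We consider two ways of drawing the competitors from $\sigma$. In both, the expected value of this product is
\begin{equation}\label{Is}
I^\sigma\doteq f(M^\sigma).
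\end{equation}

\noindent{\bf Model N (a fixed number of stems).} Here $\rho$ has compact support and its total mass is an integer $N\ge2$. There are $N$ independent stems, each with law $\sigma/N$. Then $f(r)=(1-r/N)^{N-1}$, for $0\le r\le N$.

\medskip
\noindent{\bf Model P (a Poisson stand).} The stems form a Poisson process with intensity $\sigma$. As in \cite{My}, the competitors of a given stem form a process with the same law. Then $f(r)=e^{-r}$.

\medskip
In both cases $f$ is convex, strictly decreasing, and 1-Lipschitz. Its primitive $F(r)\doteq\int_0^rf$ satisfies $0\le1-F\le f$. On each ray,
\begin{equation}\label{atom}
\int f(M^\sigma(z,w))\,dm^\sigma_z(w)\le F(M^\sigma(z,-\infty)),
\end{equation}
with equality if and only if $m_z^\sigma$ has no atoms. Indeed, $m_z^\sigma$ is the image of Lebesgue measure on $]0,M^\sigma(z,-\infty)[$ under the map $w(r)=\max\{w;\ M^\sigma(z,w)\ge r\}$. One has $M^\sigma(z,w(r))\ge r$, with equality a.e.~exactly when there are no atoms.

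We say that $\sigma$ is {\bf untied} if $m^\sigma_z$ has no atoms for a.e.~$z$. In this case $I^\sigma$ is a light field, and $J(\gamma,I^\sigma)$ is the expected sunlight collected by $\gamma$.

\begin{definition}\label{d:eq}
A population $\sigma$ is a {\bf competitive equilibrium} if the following holds.
\begin{itemize}
\item[(i)] $\sigma$ is untied.
\item[(ii)] $\sigma$-a.e.~stem is an optimal solution of {\bf (OP)}, with $I=I^\sigma$.
\end{itemize}
\end{definition}

For Model N, this is a symmetric Nash equilibrium in mixed strategies. Model P corresponds to the setting of \cite[Section~8]{BGRR}. There, each root carries only one shape, and the shade is computed with $A_\gamma$ replaced by its linearization $\Phi_\gamma$.

For an untied population, let $d\alpha_\gamma\doteq I^\sigma d\nu_{\gamma,z}\,dz$. This measure is carried by the curve $\gamma$, has mass $J(\gamma,I^\sigma)$, and records where the stem collects its light. Set $\alpha\doteq\int\alpha_\gamma\,d\sigma$. Then $d\alpha=d\alpha_z\,dz$, where $\alpha_z([w,+\infty[)=F(M^\sigma(z,w))$. Consequently
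\begin{equation}\label{flux}
\alpha_z(]-\infty,w])\le I^\sigma(z,w),\qquad\qquad 1-I^\sigma(z,-\infty)\le\alpha_z(\R)\le1,
\end{equation}
\begin{equation}\label{tot}
\int J(\gamma,I^\sigma)\,d\sigma=\S(\sigma)\doteq\int F(M^\sigma(z,-\infty))\,dz .
\end{equation}
The functional $\S$ is defined for all populations, and is concave.

\section{Existence of equilibria}

We begin with a variant of \cite[Lemma~2.3]{BS}.

\begin{lemma}\label{l:usc}
For every light field and every Borel set $B\subseteq\R\times[-\infty,+\infty[$, the map $\gamma\mapsto\int_BA_\gamma\,d\lambda$ is upper semicontinuous.
\end{lemma}

\noindent{\bf Proof.} Let $\gamma_k\to\gamma$, and fix $q\in[-\infty,+\infty[$. Call $\mu_k,\mu$ the projections on the $z$-axis of the leaves of $\gamma_k,\gamma$ lying in the closed set $\{w\ge q\}$. Every weak limit of the $\mu_k$ is $\le\mu$. By concavity,
$$1-e^{-\Phi}=\inf_b\,\{b\Phi+c(b)\},\qquad c(b)=1-b+b\ln b,$$
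where $b$ ranges over the rationals in $]0,1]$. Hence $A_{\gamma_k}(z,q)\,dz\le b\,d\mu_k+c(b)\,dz$. Any weak$^*$ limit $A^*$ of these functions thus satisfies $A^*dz\le b\,d\mu+c(b)\,dz$. Taking absolutely continuous parts, and then the infimum over $b$, we obtain $A^*\le A_\gamma(\cdot,q)$.

Now set $[w]_j=2^{-j}\lfloor2^jw\rfloor$, with $[-\infty]_j=-\infty$. We have
$$\int_BA_{\gamma_k}\,d\lambda\le\int_BA_{\gamma_k}(z,[w]_j)\,d\lambda=\sum_q\int c_q(z)\,A_{\gamma_k}(z,q)\,dz,$$
where the functions $c_q\ge0$ do not depend on $k$ and $\sum_qc_q\le1$. The upper limit is therefore at most $\int_BA_\gamma(z,[w]_j)\,d\lambda$. Since $A_\gamma$ is left continuous in $w$, the result follows by letting $j\to\infty$. \qed

\begin{theorem}\label{t:ex}
If $\rho$ has compact support, then in both models a competitive equilibrium exists.
\end{theorem}

\noindent{\bf Proof. 1.} The set $\P$ of populations with roots $\rho$ is convex and weakly compact. The untied ones form a convex subset $\P_0$. For $\tau\in\P$ and $0<\ve<1$, let $\tau^\ve$ be obtained by replacing each stem $\gamma$ with $T_t\gamma$, where $t$ is uniformly distributed in $[0,\ve]$.

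For a.e.~$z$ and a.e.~$(\gamma,t)$, the atoms of $\nu_{T_t\gamma,z}$ lie among the finitely many atoms of $\nu_{\gamma,z}$, shifted by $t$. Any given level $w$ is thus charged only for a null set of $t$. Hence $\tau^\ve\in\P_0$.

Let $R_\ve(z)$ be the $\tau$-measure of the stems whose final arc $\gamma([1-\ve,1])$ meets the ray $z$. Then $\int R_\ve\,dz\le\ve\rho(\R)$, and $M^{\tau^\ve}\ge M^\tau-R_\ve$ on a.e.~ray. This yields
\begin{equation}\label{smear}
I^{\tau^\ve}\le f(M^\tau)+R_\ve,\qquad\qquad\S(\tau^\ve)\ge\S(\tau)-\ve\rho(\R).
\end{equation}

\noindent{\bf 2.} We recall the minimax theorem of \cite{F}. Let $X$ be a compact convex set and $Y$ a convex set. If $\Psi:X\times Y\to\R$ is concave and upper semicontinuous in the first variable, and convex in the second, then $\max_X\inf_Y\Psi=\inf_Y\max_X\Psi$. We apply it to
$$\Psi(\sigma,\tau)\doteq\int J(\gamma,I^\tau)\,d\sigma(\gamma)-\S(\tau),\qquad\sigma\in\P,\quad\tau\in\P_0 .$$
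This function is affine in $\sigma$, and upper semicontinuous by Lemma~\ref{l:usc}. It is convex in $\tau$, because $f$ is convex and $\S$ is concave. By \eqref{tot}, $\Psi(\tau,\tau)=0$. Hence there exists $\sigma\in\P$ such that
\begin{equation}\label{minty}
\Psi(\sigma,\tau)\ge0\qquad\hbox{for all }\tau\in\P_0 .
\end{equation}

\noindent{\bf 3.} Choose $\tau=\sigma^\ve$ in \eqref{minty}. Using \eqref{smear} and letting $\ve\to0$, we obtain
$$\int\left[\int f(M^\sigma)\,dm^\sigma_z-F(M^\sigma(z,-\infty))\right]dz\ge0 .$$
Equality must then hold in \eqref{atom} for a.e.~$z$. Therefore $\sigma$ is untied.

\medskip
\noindent{\bf 4.} Given $\tau\in\P_0$, we can now insert $\sigma_t=(1-t)\sigma+t\tau\in\P_0$ in \eqref{minty}. By \eqref{tot},
$$0\le\Psi(\sigma,\sigma_t)=t\int J(\gamma,I^{\sigma_t})\,d(\sigma-\tau).$$
As $t\to0$, one has $I^{\sigma_t}\to I^\sigma$ uniformly. Hence
\begin{equation}\label{vi}
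\int J(\gamma,I^\sigma)\,d\sigma\ge\int J(\gamma,I^\sigma)\,d\tau .
\end{equation}
Applying this to $\tau^\ve$ and using \eqref{TC}, we see that \eqref{vi} holds for every $\tau\in\P$.

Cover the support of $\rho$ with finitely many disjoint intervals of length $\ve$. In the $i$-th interval pick a root, and a stem $\gamma_i$ which is optimal for this root and the field $I^\sigma$. To every $\xi$ in that interval assign the stem $C_\xi\gamma_i$. By \eqref{TC}, it collects at least $V(\xi)-2\ve$. Hence \eqref{vi} gives $\int J(\gamma,I^\sigma)\,d\sigma\ge\int V\,d\rho$, and $\sigma$-a.e.~stem is optimal. \qed

The next lemma identifies the shade from its values on a set of full $\lambda$-measure.

\begin{lemma}\label{l:pinch}
Let $g$ be continuous and non-increasing on $[-\infty,+\infty]$, with $g(+\infty)=0$ and $f(g(-\infty))>0$. Let $\lambda_0$ be the measure with distribution function $f\circ g$. If $h\ge0$ is non-increasing on $[-\infty,+\infty[$ and $h=g$ holds $\lambda_0$-a.e., then $h\equiv g$.
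\end{lemma}

\noindent{\bf Proof.} The set $H=\{h=g\}$ contains the atom $-\infty$. Since $f$ is strictly decreasing, $g(H)$ is dense in $[0,g(-\infty)]$. If $g(w)>0$, there are points $w'\in H$ with $g(w')<g(w)$ and $g(w')$ arbitrarily close to $g(w)$. They satisfy $w'>w$, hence $h(w)\ge g(w)$. This inequality is trivial if $g(w)=0$. In the same way $h(w)\le g(w)$ if $g(w)<g(-\infty)$. In the remaining case, $h(w)\le h(-\infty)=g(w)$. \qed

\begin{lemma}\label{l:speed}
In any competitive equilibrium, $\sigma$-a.e.~stem is parameterized by arc-length. Moreover, $\dot\gamma(s)=(\cos\theta(s),\sin\theta(s))$ with $\theta(s)\in[\theta_0,\pi]$.
\end{lemma}

\noindent{\bf Proof.} Notice that $I^\sigma(z,-\infty)>0$ for a.e.~$z$. In Model P this follows from \eqref{Mb}, and in Model N from $A_\gamma<1$. Define
$$\tilde\gamma(s)=\gamma(s)+d(s)\,\bfn,\qquad\qquad d(s)=\int_0^s\bigl(\sqrt{1-\dot z^2}-\dot w\bigr)\,ds'.$$
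The function $d$ is non-decreasing. Hence $\tilde\gamma$ is a stem, depending measurably on $\gamma$, and $A_{\tilde\gamma}\ge A_\gamma$. For an optimal $\gamma$, by \eqref{J} equality holds $\lambda$-a.e. Lemma~\ref{l:pinch} then gives $\int A_{\tilde\gamma}\,d\sigma=M^\sigma$ everywhere on a.e.~ray. Thus, for $\sigma$-a.e.~$\gamma$ and a.e.~ray, no crossing point has been moved. This means that $\dot z=0$ a.e.~on the set $\{d>0\}=\,]s_0,1]$.

If $s_0<1$, this final arc collects no light. Replace it with a segment in the direction $\bfe$. Then $A_\gamma$ does not decrease, and $A_\gamma(z,-\infty)$ strictly increases on an interval. Since $\lambda_z$ has an atom at $-\infty$, this contradicts optimality. Hence $\dot w=\sqrt{1-\dot z^2}$ a.e. Together with $\dot y\ge0$, this proves the lemma. \qed

\section{Uniqueness of the light field}

In Model P we now allow infinitely many stems, assuming only that
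\begin{equation}\label{grow}
\lim_{R\to\infty}R^{-2}\rho([-R,R])=0 .
\end{equation}
This covers all bounded densities, on the line or on a half line.

\begin{theorem}\label{t:un}
In Model P, if \eqref{grow} holds, a competitive equilibrium exists and all equilibria have the same light field. In Model N the light field is unique for $N\ge3$.
\end{theorem}

\noindent{\bf Proof. 1.} Assume first that $\rho$ has compact support and $f$ is strictly convex. Let $\sigma_1,\sigma_2$ be equilibria, with shades $m_i,M_i$ and light fields $I_i$. If $\sigma$ is their average, then
$$\S(\sigma)=\int J(\gamma,I^\sigma)\,d\sigma\le\frac12\sum_{i}\int J(\gamma,I_i)\,d\sigma\le\frac12\sum_i\S(\sigma_i)\le\S(\sigma).$$
Here we used the convexity of $f$, the optimality of $\sigma_i$, and the concavity of $\S$. The first inequality is thus an equality. On a.e.~ray, it follows that $M_1=M_2$ almost everywhere w.r.t.~$m_1+m_2$. Hence $d(M_1-M_2)^2=0$, and $M_1\equiv M_2$. This settles Model N.

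\medskip
\noindent{\bf 2.} From now on $f(r)=e^{-r}$. Given two untied populations, fix a ray and set $v_i=\sqrt{I_i}$, so that $dv_i=\frac12v_i\,dm_i$. A direct computation gives
$$(I_1-I_2)\,d(m_1-m_2)=2\,d(v_1-v_2)^2-(v_1-v_2)^2\,d(m_1+m_2).$$
Since $v_1=v_2=1$ at $w=+\infty$, we obtain
\begin{equation}\label{mono}
\int(I_1-I_2)\,d(m_1-m_2)\le-D(z),\qquad D(z)\doteq\int(v_1-v_2)^2\,d(m_1+m_2).
\end{equation}
The total variation of $(v_1-v_2)^3$ is at most $\frac32D(z)$, and $|I_1-I_2|\le2|v_1-v_2|$. Hence
\begin{equation}\label{sup}
\sup_w|I_1(z,w)-I_2(z,w)|^3\le12\,D(z).
\end{equation}

\noindent{\bf 3.} Let $\sigma_1,\sigma_2$ be equilibria whose root distributions $\rho_1,\rho_2$ agree on the set $\{|\xi|\cos\theta_0\le R\}$. Set $\vp(z)=(1-|z|/R)_+$, and let $\zeta=\xi(\gamma)\cos\theta_0$ be the $z$-coordinate of the root. By optimality,
$$\int\vp^2(\zeta)\,\bigl[J(\gamma,I_1)-J(\gamma,I_2)\bigr]\,d(\sigma_1-\sigma_2)\ge0 .$$
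We insert the first expression in \eqref{J} and replace $\vp^2(\zeta)$ with $\vp^2(z)$. Along a stem $|z-\zeta|\le1$. The difference is thus at most $2\vp(z)/R+R^{-2}$, and vanishes for $|z|>R+1$. By \eqref{mono},
$$\int\vp^2D\,dz\le\int_{|z|\le R+1}\int\Bigl(\frac{2\vp}R+\frac1{R^2}\Bigr)|I_1-I_2|\,d(m_1+m_2)\,dz .$$
The integrand is at most $\frac12\vp^2(v_1-v_2)^2+9R^{-2}$, and the first of these terms is absorbed on the left. Moreover, every stem satisfies $\int A_\gamma(z,-\infty)\,dz\le1$. Using \eqref{sup} we conclude that, for an absolute constant $C$,
\begin{equation}\label{cacc}
\int_{|z|\le R/2}\sup_w|I_1-I_2|^3\,dz\le\frac C{R^2}\,(\rho_1+\rho_2)\bigl(\{|\xi|\cos\theta_0\le R+2\}\bigr).
\end{equation}
Taking $\rho_1=\rho_2=\rho$ and letting $R\to\infty$, we obtain uniqueness.

\medskip
\noindent{\bf 4.} To prove existence, let $\sigma_k$ be an equilibrium for the restriction of $\rho$ to $[-k,k]$, with light field $I_k=e^{-M_k}$ and value $V_k$. By \eqref{cacc} and \eqref{grow}, the maps $z\mapsto I_k(z,\cdot)$ form a Cauchy sequence in ${\bf L}^3_{loc}$, with values in the space of continuous functions. Taking a subsequence, we can assume that $I_k\to I$ uniformly on a.e.~ray, for some light field $I=e^{-M}$. By \eqref{Mb}, $M_k\to M$ in the same sense, with locally uniform bounds. We can also assume that $\sigma_k\rightharpoonup\sigma$, a population with roots $\rho$.

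The convergence $J(\gamma,I_k)\to J(\gamma,I)$ is uniform on stems with bounded roots. Hence $V_k\to V$ locally uniformly, where $V$ is the value for $I$. Let $\psi(\xi)\ge0$ be continuous with compact support. By Lemma~\ref{l:usc},
\begin{equation}\label{lim}
\int\psi V\,d\rho=\lim_{k\to\infty}\int\psi\,J(\gamma,I)\,d\sigma_k\le\int\psi\,J(\gamma,I)\,d\sigma\le\int\psi V\,d\rho .
\end{equation}
Therefore $\sigma$-a.e.~stem is optimal for $I$.

\medskip
\noindent{\bf 5.} It remains to show that $M=M^\sigma$. Let $B$ be a Borel set on which $z$ is bounded, and choose $\psi=1$ on all roots that can reach these rays. Write $J(\gamma,I)=\int_BA_\gamma\,d\lambda+\int_{B^c}A_\gamma\,d\lambda$. Both terms are upper semicontinuous, and by \eqref{lim} the integrals of their sum converge. Hence the integrals of each term converge. This gives
$$\int_BM^\sigma\,d\lambda=\lim_{k\to\infty}\int_BM_k\,d\lambda=\int_BM\,d\lambda .$$
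Thus $M^\sigma=M$ holds $\lambda$-a.e., and by Lemma~\ref{l:pinch} everywhere on a.e.~ray. In particular, $\sigma$ is untied and $I^\sigma=I$. \qed

For a bounded Poisson stand, \eqref{mono} also shows that an equilibrium $\sigma$ is evolutionarily stable. If $\tau$ is untied, with the same roots and a different light field, then
$$\int J(\gamma,I^\tau)\,d(\sigma-\tau)\ge\int J(\gamma,I^\sigma)\,d(\sigma-\tau)+\int D\,dz>0 .$$
In the shade of $\tau$, the equilibrium stems do strictly better on average than the residents.

\section{Phototropism in a clump of stems}

We first observe what happens when there is little shade. If $I\ge1-\ve$, a comparison with the segment in the direction $\bfe$ and \eqref{JG} show that every optimal stem satisfies
\begin{equation}\label{sparse}
\int_0^1G(|\dot z|)\,ds\ge(1-\ve)\,G(1).
\end{equation}
Since $\dot y\ge0$, one has $\dot z\ge-\cos\theta_0$. Hence \eqref{sparse} forces $\dot\gamma\to\bfe$ in measure as $\ve\to0$. In a sparse stand, all stems are nearly perpendicular to the rays and lean away from the sun.

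Now let $\rho=N\delta_0$, and write $V=V(0)$. A few competitors already give an advantage to leaning the other way.

\begin{example}{\bf (two stems).} {\rm
Consider an untied population confined to the half plane $x\ge0$. It meets only rays with $z\in[0,1]$, so its average payoff is at most $1/N$. On the other hand, $I=1$ for $x<0$. Using straight stems with angles $\theta\in\,]\pi/2,\pi]$, we find
$$V\ge G(\max\{\sin\theta_0,\cos\theta_0\})\ge G(1/\sqrt2).$$
If $N\,G(1/\sqrt2)>1$, every equilibrium must therefore send a positive fraction of its stems into the region $x<0$. For $\kappa\ge1$ one has $G(1/\sqrt2)>0.53$, and this happens already for $N=2$.}
\end{example}

By Lemma~\ref{l:speed}, the direction of an equilibrium stem is well defined by
$$\bfu\doteq\frac{\gamma(1)}{|\gamma(1)|}=\bfn\cos\beta+\bfe\sin\beta,\qquad\qquad\theta_0-\frac\pi2\le\beta\le\frac\pi2\,.$$
The stem points at the sun if $\beta=0$, and is vertical if $\beta=\theta_0$. We write $\E$ for the average w.r.t.~$\sigma/N$.

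\begin{theorem}\label{t:cos}
In either model, let $\sigma$ be a competitive equilibrium with roots $N\delta_0$. Assume $aN\ge6$, and set $\ve_N\doteq24\ln(aN)/(aN)$. Then
\begin{equation}\label{val}
\frac{1+\cos\theta_0}{N+2/a}\le V\le\frac{1+\cos\theta_0}N\,,
\end{equation}
\begin{equation}\label{str}
\E\int_0^1|\dot\gamma(s)-\bfu|^2\,ds\le\ve_N .
\end{equation}
Moreover, for every 1-Lipschitz function $\psi$,
\begin{equation}\label{law}
\left|\,\E\,\psi(\sin\beta)-\int_{\theta_0-\pi/2}^{\pi/2}\psi(\sin\beta)\,\frac{\cos\beta}{1+\cos\theta_0}\,d\beta\,\right|\le\ve_N .
\end{equation}
\end{theorem}

\noindent{\bf Proof. 1.} We first show that nearly all the available light is absorbed. The stems lie in the upper half of the unit disc, which meets the rays $z\in Z\doteq[-\cos\theta_0,1]$. The $z$-marginal of $\alpha$ has the form $(1-h(z))\,dz$ on $Z$, where by \eqref{flux}
$$0\le h(z)\le I^\sigma(z,-\infty).$$
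The two straight stems with directions $\bfe$ and $(-1,0)$ together cross all of these rays. Each of them collects at most $V$. By \eqref{test},
\begin{equation}\label{lost}
\int_Zh\,dz\le\frac{2V}a\,.
\end{equation}
Almost every stem collects exactly $V$. Hence $NV=\alpha(\R^2)=|Z|-\int_Zh\,dz$, proving \eqref{val}.

\medskip
\noindent{\bf 2.} Next, we show that this light is absorbed near the unit circle. For $0<\delta<1$, consider the arc
$$\bigl\{(1-\delta)(\cos\theta,\sin\theta)\,;\ \theta_0\le\theta\le\pi\bigr\}.$$
It is a graph $w=\omega(z)$, and the half disc of radius $1-\delta$ lies below this graph. Cut the arc at its highest point, and then into pieces of length $\le\delta$. At most $\pi/\delta+2\le6/\delta$ pieces are needed.

Each piece is part of an admissible stem. Indeed, one can grow straight from the origin to its lower end, climb along it, and then continue vertically. This stem collects at most $V$. Summing \eqref{test} over all pieces and using \eqref{flux}, we obtain
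$$\alpha\bigl(\{|P|\le1-\delta\}\bigr)\le\int I^\sigma(z,\omega(z))\,dz\le\frac{6V}{a\delta}\,.$$
Set $c=6/(aN)\le1$. For the probability measure $\bar\alpha=\alpha/(NV)$, this yields
\begin{equation}\label{layer}
\int(1-|P|)\,d\bar\alpha\le\int_0^1\min\Bigl\{1,\frac c\delta\Bigr\}\,d\delta=c\,(1-\ln c)\le\frac{\ve_N}4\,.
\end{equation}

\noindent{\bf 3.} We now pass from the light to the stems. Consider the probability measure on couples $(\gamma,P)$ defined by
$$dQ\doteq\frac1{NV}\,d\alpha_\gamma(P)\,d\sigma(\gamma).$$
Its second marginal is $\bar\alpha$. Because all stems have the same payoff, its first marginal is $\sigma/N$.

For $Q$-a.e.~couple one has $P=\gamma(s)$ for some $s\ge|P|$. Therefore $|\gamma(1)-P|\le1-|P|$, and
\begin{equation}\label{tip}
1-|\gamma(1)|\le2(1-|P|),\qquad\qquad|\bfu-P|\le3(1-|P|).
\end{equation}
Since $|\dot\gamma|=1$, we have $\int_0^1|\dot\gamma-\bfu|^2ds=2(1-|\gamma(1)|)$. Integrating w.r.t.~$Q$ and using \eqref{layer}, we obtain \eqref{str}.

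\medskip
\noindent{\bf 4.} Recall that $\sin\beta=\bfu\cdot\bfe$ and $z=P\cdot\bfe$. By \eqref{layer} and \eqref{tip},
$$\Bigl|\E\,\psi(\sin\beta)-\int\psi(z)\,d\bar\alpha\Bigr|\le\frac34\,\ve_N .$$
The uniform probability on $Z$ is a convex combination of the $z$-marginal of $\bar\alpha$ and of another probability on $Z$. By \eqref{lost} and \eqref{val}, the weight of the latter is $|Z|^{-1}\int_Zh\,dz\le2/(aN)$. Since the oscillation of $\psi$ on $Z$ is at most $2$,
$$\Bigl|\int\psi(z)\,d\bar\alpha-\frac1{|Z|}\int_Z\psi(z)\,dz\Bigr|\le\frac4{aN}\le\frac{\ve_N}4\,.$$
The substitution $z=\sin\beta$ now gives \eqref{law}. \qed

In particular, the fraction of stems which lean toward the sun, and the mean horizontal position of their tips, satisfy
\begin{equation}\label{frac}
\frac{\sigma(\{\beta<\theta_0\})}N\to\frac{\sin\theta_0+\cos\theta_0}{1+\cos\theta_0}>\frac12\,,\qquad\quad\E\,x(1)\to-\frac{(\pi-\theta_0)\sin\theta_0}{2(1+\cos\theta_0)}<0 .
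\end{equation}
For the second limit we used
\begin{equation}\label{mean}
\int_{\theta_0-\pi/2}^{\pi/2}\sin(\beta-\theta_0)\cos\beta\,d\beta=-\frac{\pi-\theta_0}2\,\sin\theta_0 .
\end{equation}
When $\theta_0=\pi/4$, about $83\%$ of the stems of a large clump lean toward the sun.

\section{General distributions of roots}

Throughout this section we consider Model P.

\subsection{Uniform stands}

In \cite{BGRR} the light in a uniform stand is assumed to depend only on the height. Theorem~\ref{t:un} shows that this is automatic. At no density can the stems arrange themselves into bright and dark patches.

\begin{theorem}\label{t:unif}
Let $\rho$ be a positive multiple of Lebesgue measure. In every competitive equilibrium the light field depends only on $y$, and $\sigma$-a.e.~stem satisfies $\theta_0\le\theta(s)\le\pi/2$ for a.e.~$s$.
\end{theorem}

\noindent{\bf Proof.} A horizontal translate of an equilibrium is an equilibrium. By Theorem~\ref{t:un} it has the same light field. Hence, on a.e.~ray, $I$ coincides with one positive, non-decreasing function of $y$.

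We now use a reflection, as in \cite{BGRR}. Replace $\theta(s)\in[0,\pi]$ with
$$\hat\theta=\max\bigl\{\min\{\theta,\pi-\theta\},\,\theta_0\bigr\}\in[\theta_0,\pi/2].$$
Then $\sin\hat\theta\ge\sin\theta$, and $\cos(\hat\theta-\theta_0)>|\cos(\theta-\theta_0)|$ wherever $\hat\theta\ne\theta$. The new stem is at least as high as the old one, and satisfies \eqref{JG} with equality. It collects strictly more light, unless $\hat\theta=\theta$ a.e. \qed

\subsection{The high density limit}

Let $\rho\ne0$ satisfy \eqref{grow}, and regard its support $K$ as a subset of the ground. The region within reach of the stems is
$$\Omega\doteq\{P\,;\ y\ge0,\ \ \hbox{dist}(P,K)\le1\}.$$
Let $Z$ be the set of rays that meet $\Omega$. For $z\in Z$, call $P(z)$ the point of $\Omega$ on this ray which is closest to the sun. Such points will be called {\bf lit}.

A lit point has distance exactly $1$ from $K$. It has the form $P(z)=\xi+\bfu$, with $\xi\in K$, $|\bfu|=1$, and $\bfu\cdot\bfn\ge0$. If $\bfu$ is not vertical, then $\xi$ is an endpoint of one of the countably many components of $\R\setminus K$. Therefore, for all but countably many $z$, the root $\xi$ is unique, $\bfu$ is not horizontal, and $\bfu\cdot\bfn>0$. For these $z$ we define the straight stem $\gamma_z(s)=\xi+s\bfu$.

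\begin{theorem}\label{t:dense}
Let $\sigma_N$ be a competitive equilibrium with roots $N\rho$, light field $I_N$, and value $V_N$. As $N\to\infty$, the following holds.
\begin{itemize}
\item[(i)] $V_N\to0$, locally uniformly on $K$.
\item[(ii)] For every continuous function $\psi$ on $\Gamma$ with compact support,
$$\int\psi(\gamma)\,J(\gamma,I_N)\,d\sigma_N\to\int_Z\psi(\gamma_z)\,dz .$$
\item[(iii)] If $K$ is bounded, then
$$\lim_{N\to\infty}\int\bigl(x(1)-x(0)\bigr)\,J(\gamma,I_N)\,d\sigma_N\le-\frac{\pi-\theta_0}2\,\sin\theta_0<0 .$$
The first inequality is an equality if and only if $K$ is an interval or a point.
\end{itemize}
\end{theorem}

\noindent{\bf Proof. 1.} Let $\xi\in K$ and $\delta>0$. By \eqref{flux}, the stems rooted in $[\xi-\delta,\xi+\delta]$ together collect at most $2+2\delta$. Since $V_N$ is 1-Lipschitz,
$$N\rho([\xi-\delta,\xi+\delta])\cdot\bigl(V_N(\xi)-\delta\bigr)\le2+2\delta .$$
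Hence $V_N(\xi)\to0$, and (i) follows by equicontinuity.

\medskip
\noindent{\bf 2.} Let $\Omega^\circ=\{y>0,\ \hbox{dist}(P,K)<1\}$. Through every point of $\Omega^\circ$, a short segment parallel to $\bfe$ is part of a stem rooted in $K$. By \eqref{test} and (i), $I_N\to0$ in ${\bf L}^1$ of this segment. It follows that $I_N\to0$ in ${\bf L}^1_{loc}(\Omega^\circ)$. From any subsequence we can extract a further one which converges a.e.

For a.e.~$z\in Z$, the points $P(z)-t\bfn$ with $t>0$ small lie in $\Omega^\circ$. By monotonicity, $I_N\to0$ at all points of the ray below $P(z)$. There are no leaves above $P(z)$. By \eqref{flux}, the light absorbed on this ray converges to a unit mass at $P(z)$. We conclude that the absorption measures $\alpha_N$ converge weakly to the image of Lebesgue measure on $Z$ under $z\mapsto P(z)$.

\medskip
\noindent{\bf 3.} The measures $d\alpha_\gamma(P)\,d\sigma_N(\gamma)$ are carried by the closed set
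$$\{(\gamma,P)\,;\ \xi(\gamma)\in K,\ \ P\in\gamma([0,1])\}.$$
On this set both projections are proper. The measures are thus locally bounded, and their marginals pass to weak limits. The only stem rooted in $K$ which contains $P(z)$ is $\gamma_z$. By step {\bf 2}, every weak limit must be the image of Lebesgue measure under $z\mapsto(\gamma_z,P(z))$. This proves (ii).

\medskip
\noindent{\bf 4.} By (ii), the limit in (iii) is the integral over $Z$ of the horizontal component of $\bfu$. Only stems leaning over a component of $\R\setminus K$ contribute. Write $\bfu^\pm=(\pm\sin\phi,\cos\phi)$, with $0<\phi<\pi/2$. Along an arc $\phi\mapsto\xi+\bfu^\pm$, at lit points one has
$$|dz|=\bfu^\pm\cdot\bfn\;d\phi=\cos(\phi\pm\theta_0)\,d\phi .$$
The points $\max K+\bfu^+$ and $\min K+\bfu^-$ maximize $P\cdot\bfu^+$ and $P\cdot\bfu^-$ on $\Omega$, respectively. They are lit whenever $\bfu^\pm\cdot\bfn>0$. The two unbounded components thus contribute exactly the integral \eqref{mean}.

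Next, consider a bounded component $]p,q[$. Let $\phi^*>0$ be the largest angle $\le\pi/2-\theta_0$ such that $2\sin\phi^*\le q-p$. The point $P^+=p+\bfu^+$ can be lit only if $\phi\le\phi^*$. We claim that $P^-=q+\bfu^-$ is lit for every $\phi<\phi^*$.

Indeed, the unit discs with centers $\xi\le p$ lie in the half plane $(P-P^+)\cdot\bfu^+\le0$. Those with centers $\xi\ge q$ lie in the half plane $(P-P^-)\cdot\bfu^-\le0$. Since $P^--P^+$ is a positive multiple of $(1,0)$ and $\bfu^\pm\cdot\bfn>0$, the points $P^-+t\bfn$ with $t>0$ lie in neither. This proves the claim. The contribution of $]p,q[$ is therefore at most
$$\int_0^{\phi^*}\sin\phi\,\bigl[\cos(\phi+\theta_0)-\cos(\phi-\theta_0)\bigr]\,d\phi=-2\sin\theta_0\int_0^{\phi^*}\sin^2\phi\,d\phi<0 .$$
Summing over all components, we obtain (iii). \qed

\begin{example}{\bf (the half line).} {\rm
After scaling the stems to unit length, the density of roots considered in \cite[Section~8]{BGRR} becomes $N\min\{\xi/b,1\}$ for $\xi\ge0$, and zero for $\xi<0$. By Theorem~\ref{t:un}, for all $N,b>0$ an equilibrium exists, with a unique light field.

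For $N$ small, \eqref{Mb} and \eqref{sparse} show that the stems receive almost full light and are almost perpendicular to the rays, as conjectured. For $b$ fixed and $N\to\infty$, the picture is reversed. The payoff of every stem near the edge tends to zero. The limit stems $\gamma_z$ are vertical for $z\ge\sin\theta_0$. For $-\cos\theta_0<z<\sin\theta_0$ they start at the origin, with $\sin\beta=z$, and fill the quarter disc on the side of the sun. No limit stem leans away from the sun.

The failure of the conjecture does not depend on our law for the shade. Suppose that the payoff is \eqref{J}, but that $I$ is computed with $\Phi_\gamma\ge A_\gamma$ as in \cite{BGRR}. The stems still collect at most one unit of light per ray. This is all that was needed above to prove (i) and the convergence $I_N\to0$ on $\Omega^\circ$. For any equilibria of that model, the quarter disc thus becomes dark, and some stems must extend across it.}
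\end{example}

\section{Clumps in three dimensions}

A curve in $\R^3$ casts no shadow, so we now spread the leaves around the stem. Let $\chi\ge0$ be a continuous function, positive exactly on the open ball of radius $r$ centered at the origin. Let $\Gamma$ be the set of 1-Lipschitz curves $\gamma:[0,1]\to\R^3$ which start at the origin and have non-decreasing height. The density of leaves is
$$\varrho_\gamma(P)\doteq\int_0^1\chi(P-\gamma(s))\,ds$$
above the ground, and zero below.

Light arrives from directions $\bfn$ distributed according to a probability measure $\eta$ on the open upper hemisphere $S^2_+$. This can describe a fixed sun, its daily path, or diffuse light. A ray is now a couple $(\bfn,z)$ with $z\in\bfn^\perp$, and we set
$$\Phi_\gamma(\bfn,z,w)\doteq\int_w^{+\infty}\varrho_\gamma(z+t\bfn)\,dt .$$
The definitions in Section~2 and the relations \eqref{flux}--\eqref{tot} carry over, with $dz$ replaced by $dz\,d\eta(\bfn)$. A population is a measure of mass $N$ on $\Gamma$.

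\begin{theorem}\label{t:3d}
In both models a competitive equilibrium $\sigma_N$ exists. Its light field is unique, provided that $N\ge3$ in Model N. As $N\to\infty$, the measures $\sigma_N/N$ converge weakly to the law of a straight stem $s\mapsto s\bfu$. The direction $\bfu\in S^2_+$ has a density w.r.t.~surface measure proportional to
\begin{equation}\label{irr}
L(\bfu)\doteq\int(\bfu\cdot\bfn)_+\,d\eta(\bfn).
\end{equation}
\end{theorem}

\noindent{\bf Proof. 1.} Here $A_\gamma$ is continuous in $w$, and depends continuously on $\gamma$ in the uniform norm. Hence every population is untied and $J(\cdot,I)$ is continuous. Steps {\bf 2} and {\bf 4} in the proof of Theorem~\ref{t:ex} yield \eqref{vi} for all $\tau$. Taking $\tau$ concentrated on one optimal stem proves existence. Uniqueness follows from step {\bf 1} in the proof of Theorem~\ref{t:un}.

\medskip
\noindent{\bf 2.} Let $B$ be the open upper half ball of radius $1+r$. All leaves lie in its closure, so that $NV_N\le\pi(1+r)^2$. Every stem satisfies
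$$\iint I_N\,e^{-\Phi_\gamma}\varrho_\gamma\,dP\,d\eta=J(\gamma,I_N)\le V_N\to0,$$
and $\Phi_\gamma$ is bounded. For each $P\in B$, the straight stem pointing at $P$ has $\varrho_\gamma$ uniformly positive near $P$. Therefore $I_N\to0$ in ${\bf L}^1(B\times S^2_+;\,dP\,d\eta)$.

Along a subsequence the convergence holds a.e. On a.e.~ray which meets $B$, by monotonicity $I_N\to0$ everywhere below the point of entry. By \eqref{flux}, the light absorbed on this ray converges to a unit mass at that point. The point of entry is $(1+r)\bfu$, with $\bfu\in S^2_+$ and $\bfu\cdot\bfn>0$, and $dz=(1+r)^2(\bfu\cdot\bfn)\,d\bfu$. Hence $\alpha_N$ converges weakly to the image of $(1+r)^2L(\bfu)\,d\bfu$ under $\bfu\mapsto(1+r)\bfu$.

\medskip
\noindent{\bf 3.} The probability measure $(NV_N)^{-1}d\alpha_\gamma(P)\,d\sigma_N(\gamma)$ has marginals $\sigma_N/N$ and $\alpha_N/(NV_N)$. It is carried by the compact set where $\hbox{dist}(P,\gamma([0,1]))\le r$. For any weak limit, step {\bf 2} gives $|P|=1+r$ almost surely. These two conditions force $\gamma(s)=sP/|P|$. The limit of the first marginal is thus determined by that of the second, as claimed. \qed

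\section{Concluding remarks}

The quantity \eqref{irr} is the light received by a flat surface facing the direction $\bfu$. In a crowded clump, the number of stems growing in each direction is proportional to the brightness of the sky seen from that direction. No preference for the sun enters the payoff, and the limit law does not depend on the thickness of the stems.

Theorems~\ref{t:unif} and~\ref{t:dense} identify the ingredient that was missing in the uniform model. Competition produces phototropism when there is free space to reach: around a clump, at an edge, or over a gap. Growth in time cannot take its place. Indeed, suppose that a stem, parameterized by arc-length, consists at time $t$ of the arc $\gamma([0,t])$, and that its payoff is the sunlight integrated over $t\in[0,1]$. The proofs of \eqref{cacc} and Theorem~\ref{t:unif} apply with $dz$ replaced by $dz\,dt$. In any equilibrium of a uniform Poisson stand, these growing stems still do not lean toward the sun.

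Several questions remain open. Our equilibria are mixed, and we do not know for which densities of roots one can find an equilibrium with a single shape at each root. We have proved uniqueness of the light field, but not of the measure $\sigma$. In Model N we have considered only symmetric equilibria. Finally, the fixed length of the stems determines the surface where light is absorbed. If the length is chosen subject to a transportation cost, as in the second model of \cite{BGRR}, this surface becomes a free boundary, and the law of the directions is yet to be found.

\begin{thebibliography}{99}

\bibitem{ABGU} A.~Almadeh, T.~Bakaryan, D.~Gomes, and M.~\"U\c{c}er, Ranking mean-field planning games, arXiv:2603.02921.

\bibitem{A} N.~P.~R.~Anten, Optimal photosynthetic characteristics of individual plants in vegetation stands and implications for species coexistence, {\it Ann. Bot.} {\bf 95} (2005), 495--506.

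\bibitem{BZ} E.~Bayraktar and Y.~Zhang, A rank-based mean field game in the strong formulation, {\it Electron. Commun. Probab.} {\bf 21} (2016); arXiv:1603.06312.

\bibitem{BG} A.~Bressan and S.~T.~Galtung, On a shape optimization problem for tree branches, arXiv:2006.01679.

\bibitem{BGRR} A.~Bressan, S.~T.~Galtung, A.~Reigstad, and J.~Ridder, Competition models for plant stems, {\it J. Differential Equations} {\bf 269} (2020), 1571--1611. Section numbers refer to arXiv:1909.02347.

\bibitem{BPS} A.~Bressan, M.~Palladino, and Q.~Sun, Variational problems for tree roots and branches, {\it Calc. Var. Partial Differential Equations} {\bf 59} (2020).

\bibitem{BS} A.~Bressan and Q.~Sun, On the optimal shape of tree roots and branches, {\it Math. Models Methods Appl. Sci.} {\bf 28} (2018), 2763--2801; arXiv:1803.01042.

\bibitem{DEBM} L.~Duchemin, C.~Eloy, E.~Badel, and B.~Moulia, Tree crowns grow into self-similar shapes controlled by gravity and light sensing, {\it J. R. Soc. Interface} {\bf 15} (2018); arXiv:1801.00964.

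\bibitem{F} K.~Fan, Minimax theorems, {\it Proc. Nat. Acad. Sci. U.S.A.} {\bf 39} (1953), 42--47.

\bibitem{FL} S.~D.~Fretwell and H.~L.~Lucas, On territorial behavior and other factors influencing habitat distribution in birds, {\it Acta Biotheor.} {\bf 19} (1969), 16--36.

\bibitem{ICL} Y.~Iwasa, D.~Cohen, and J.~A.~Le\'on, Tree height and crown shape, as results of competitive games, {\it J. Theor. Biol.} {\bf 112} (1985), 279--297.

\bibitem{LL} J.-M.~Lasry and P.-L.~Lions, Mean field games, {\it Jpn. J. Math.} {\bf 2} (2007), 229--260.

\bibitem{Mi} G.~J.~Minty, Monotone (nonlinear) operators in Hilbert space, {\it Duke Math. J.} {\bf 29} (1962), 341--346.

\bibitem{My} R.~B.~Myerson, Population uncertainty and Poisson games, {\it Internat. J. Game Theory} {\bf 27} (1998), 375--392.

\end{thebibliography}
\end{document}
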